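\documentclass[twocolumn,prx]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand\atanh{\mathrm{atanh}}
\newcommand\Tr{\mathrm{Tr}\;}
\newcommand\M{\mathcal{M}}
\newtheorem{result}{Result}

\begin{document}

\title{A hardness threshold for the Bethe method with correlations determined by linear response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Bethe approximation can be modified so that its edge correlations agree with their linear response estimates. We ask when the resulting equations can be solved, for zero-field Ising models in the high temperature regime $\sum_j|J_{ij}|\le1-\gamma$ with $|J_{ij}|\le\delta$. If $\delta\le\gamma^3/60$ there is one solution, and plain iteration finds it. If $\gamma$ is small and $\delta$ is a large constant times $\gamma^3$, there can be exponentially many stable solutions, and making the two estimates agree within a factor of two is PPAD-complete for ferromagnets. The hard models are bipartite and of bounded degree, and naive mean field with linear response gives all their edge correlations with relative error $O(\gamma)$. When on-diagonal constraints are added, a simple iteration finds an unmagnetized solution for $\delta$ up to a small constant times $\gamma^2$.
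\end{abstract}

\maketitle

\section{Introduction: Self-consistent correlations in the Bethe approximation}

The cluster variational method gives two estimates of a pair correlation. One is read from the beliefs, and the other is the linear response (LR) to a field~\cite{Kappen}. Raymond and Ricci-Tersenghi~\cite{RRT} introduced slack parameters $\lambda$ that force the two to coincide. For the inverse problem their method is explicit, and at the Bethe level it gives the Sessak-Monasson formula~\cite{SM}. For the direct problem it gives non-linear equations, which they solved on lattices by iteration with damping and annealing. Beyond the weak coupling expansion they left two questions open: whether $\lambda$ is unique, and how to find it when it exists.

For the standard Bethe approximation the second question has good answers. There are convergent minimization schemes~\cite{Yuille}, a fully polynomial approximation scheme for stationary points of sparse binary models with bounded potentials~\cite{Shin}, and fast convergence to the optimum for ferromagnets~\cite{Koehler}. The self-consistent method has since been extended to on-diagonal constraints~\cite{Correcting,Yasuda} and to general factor graphs~\cite{JMLR}. Ref.~\cite{JMLR}, the closest work to this one, minimizes the free energy by a provably convergent method at fixed $\lambda$. Its update of $\lambda$ is heuristic, and it suggests that failures of convergence reflect absent or critical solutions. We know of no earlier complexity lower bound for these equations.

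We show that the equations of~\cite{RRT} can be intractable even when solutions exist, all of them are stable, and the model is in the high temperature regime. We also locate the onset of this behavior up to a constant factor. We consider the direct problem in zero field and the Bethe approximation. Our examples have no triangles, so they apply equally to the triangular plaquette approximation $P_3$ of~\cite{RRT}.

Take $N$ spins $\sigma_i=\pm1$ with probability proportional to $\exp(\sum_{i<j}J_{ij}\sigma_i\sigma_j)$. The matrix $J$ is symmetric with zero diagonal, and includes the inverse temperature. The edge set is $E=\{ij:J_{ij}\neq0\}$. The beliefs
\begin{equation}
b_i=\frac{1+m_i\sigma_i}{2}\;,\qquad b_{ij}=b_ib_j+\frac{C_{ij}\sigma_i\sigma_j}{4}
\end{equation}
are required to be positive. The free energy of~\cite{RRT} is
\begin{multline}
F=\sum_i\Tr[b_i\log b_i]\\
+\sum_{ij\in E}\left[\mathcal I_{ij}-J_{ij}(m_im_j+C_{ij})+\lambda_{ij}C_{ij}\right]\;,
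\label{eq:F}
\end{multline}
where $\mathcal I_{ij}=\Tr[b_{ij}\log(b_{ij}/b_ib_j)]$ and the trace sums over spins. One seeks $\lambda$, and a local minimum of $F$ in $(m,C)$, at which the response $\chi_{ij}$ equals $C_{ij}$ on every edge. The response is computed at fixed $\lambda$.

\section{A framework for the high temperature equations}

We write $\|M\|=\max_i\sum_j|M_{ij}|$, and $|\cdot|_\infty$ for the largest absolute entry of a vector or matrix. For $0<\gamma<1$ and $\delta>0$, let $\M(\gamma,\delta)$ be the class of zero-field models, of any size, with
\begin{equation}
\|J\|\le1-\gamma\;,\qquad|J|_\infty\le\delta\;.
\end{equation}
These satisfy Dobrushin's uniqueness condition~\cite{Dobrushin}, and lie above the critical temperature of naive mean field (NMF). We abbreviate $\epsilon=\delta/\gamma$.

In this class every stationary point of (\ref{eq:F}) has $m=0$, whatever the value of $\lambda$ (Appendix~\ref{app:m}). The remaining saddle-point equations give $\lambda_{ij}=J_{ij}-\atanh(C_{ij})$. The standard method ($\lambda=0$) therefore has the single solution $C_{ij}=\tanh J_{ij}$.

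Set $C_{ij}=0$ outside $E$, and define
\begin{equation}
p(c)=\frac{c^2}{1-c^2}\;,\qquad\phi(c)=\frac{c}{1-c^2}-\atanh(c)\;.
\end{equation}
At $m=0$ the Hessian of $F$ has two blocks. The $C$ block is diagonal and positive. The $m$ block, called $\Phi-J$ in~\cite{RRT}, is
\begin{equation}
\begin{split}
Q_{ii}&=1+s_i\;,\qquad s_i=\sum_jp(C_{ij})\;,\\
Q_{ij}&=-J_{ij}-\phi(C_{ij})\qquad(i\ne j)\;.
\end{split}
\label{eq:Q}
\end{equation}
The response is $\chi(C)=Q^{-1}$. A \emph{solution} is thus a point $C\in(-1,1)^E$ with
\begin{equation}
C_{ij}=\chi_{ij}(C)\;,\qquad ij\in E\;.
\label{eq:fix}
\end{equation}
The iteration proposed in~\cite{RRT} is
\begin{equation}
C^{t+1}_{ij}\leftarrow\chi_{ij}(C^t)\;,\qquad ij\in E\;.
\label{eq:iter}
\end{equation}
That paper also suggests relaxing (\ref{eq:fix}). We allow a generous relaxation: $C\in(-1,1)^E$ is a \emph{rough solution} if, on every edge, $C_{ij}$ equals $\chi_{ij}(C)$ times some factor in $[1/2,2]$.

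Appendix~\ref{app:bounds} shows that $Q$ is positive definite for every $C\in(-1,1)^E$, so all solutions are stable. It also gives
\begin{equation}
\|\chi\|\le\frac1\gamma\;,\qquad\max_{i\ne j}|\chi_{ij}|\le2\epsilon+\frac25|C|_\infty\;.
\label{eq:apriori}
\end{equation}
Consequently every rough solution satisfies
\begin{equation}
|C|_\infty\le20\epsilon\;.
\label{eq:small}
\end{equation}
If $4\epsilon<1$, then (\ref{eq:iter}) maps the cube $|C|_\infty\le4\epsilon$ to itself, and a solution exists by Brouwer's theorem. For a ferromagnet ($J_{ij}\ge0$) the cube $[0,4\epsilon]^E$ is also invariant, because the Neumann series of $Q^{-1}$ about its diagonal then has non-negative terms.

\section{Comparison of regimes and methods}

All constants implied by $O(\cdot)$ are absolute. In particular they do not depend on $N$.

\subsection{The convergent regime}

\begin{result}\label{res:easy}
If $\delta\le\gamma^3/60$, every model in $\M(\gamma,\delta)$ has exactly one solution. The iteration (\ref{eq:iter}) converges to it from any point of $(-1,1)^E$. Starting from $C^0=0$, the largest error on an edge is at least halved at each step.
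\end{result}

The couplings may have either sign. The proof is in Appendix~\ref{app:easy}. The exponent can be anticipated as follows. Correlations have size at most about $\delta/\gamma$, and row sums at most $1/\gamma$. The reaction term $s_i$ is then at most about $\delta/\gamma^2$, and it is a small perturbation while it is below the gap $\gamma$.

\subsection{The hard regime}

Only the constant in Result~\ref{res:easy} can be improved. The class PPAD~\cite{Papadimitriou} consists of the search problems that reduce to finding an approximate Brouwer fixed point. Its complete problems are believed to have no polynomial time algorithm.

\begin{result}\label{res:hard}
There are constants $A$ and $\gamma_0>0$ such that, for each fixed rational $\gamma\in(0,\gamma_0]$, the following problem is PPAD-complete: given a ferromagnet in $\M(\gamma,A\gamma^3)$ with rational couplings, find a rough solution. It remains hard on bipartite graphs of degree $O(\gamma^{-3})$.
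\end{result}

Unless all of PPAD is solvable in polynomial time, no choice of damping, annealing or message passing solves these equations efficiently. Uniqueness fails in the same class, with no complexity assumption.

\begin{result}\label{res:many}
For each $\gamma\in(0,\gamma_0]$ there are arbitrarily large connected bipartite ferromagnets in $\M(\gamma,A\gamma^3)$ with at least $2^{\gamma^3N}$ solutions. These are unmagnetized and stable, and have distinct values of $\lambda$.
\end{result}

The mechanism is that $s_i$ counts every edge, however weak its coupling. A weak edge $ij$ acts as a probe. It measures the correlation carried from $i$ to $j$ by other paths, and it raises $Q_{ii}$ and $Q_{jj}$ accordingly. The spins along those paths control the probe, while the probe has almost no effect on them. This one-way influence is enough to build circuits.

\subsection{Layered ferromagnets}
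\label{sec:model}

A \emph{network} is a finite directed graph without loops or 2-cycles. Each unit $v$ has one or two incoming arcs, at most two outgoing arcs, and a threshold $\theta_v\in\{2,3\}$. An \emph{equilibrium} is a real vector $x$ such that, with $y_v=\min_{u\to v}x_u$,
\begin{equation}
y_v\ge\theta_v\Rightarrow x_v\le1\;,\qquad y_v\le\theta_v-1\Rightarrow x_v\ge3\;.
\label{eq:equil}
\end{equation}
This is a variant of the threshold games of~\cite{Peng}. We encode any network in a ferromagnet.

Each unit $v$ is given twenty \emph{layers} $v_a,v_a'$, with $1\le a\le10$. Set $\Lambda=100$, and let $w$ be the reciprocal of a large integer, fixed in Appendix~\ref{app:gate}. The symmetric matrix $W$, indexed by layers, has entries
\begin{equation}
\begin{aligned}
W(v_a,v_{a+1})&=w&&(a\le9)\;,\\
W(v_a,v'_a)&=w^{30}\;,\\
W(v_a,u_1)&=\Lambda^{10\theta_v}w^{10}&&(u\to v)\;,\\
W(v'_a,u_{10})&=w^{10}&&(u\to v)\;,
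\end{aligned}
\label{eq:W}
\end{equation}
and is otherwise zero. Each row has at most $24$ non-zero entries. We take $w$ small enough that $\|W\|\le1/4$.

Each layer contains $D=2\ell n$ spins, where
\begin{equation}
\ell=1600\,w^{-58}\;,\qquad n=\left\lceil\frac{w^{58}}{32\ell\gamma^3}\right\rceil\;.
\end{equation}
For small $\gamma$ we have
\begin{equation}
16\gamma^3D=\rho\,w^{58}\;,\qquad1\le\rho\le2\;.
\label{eq:rho}
\end{equation}
The spins of a layer form $2\ell$ groups of $n$, at positions $r\in\mathbb Z_{2\ell}$ on a ring. We use two symmetric stochastic $D\times D$ matrices. The matrix $U$ has entries $1/(2n)$ between spins with $r-r'=\pm1$. The matrix $V$ has entries $1/(\ell n)$ between spins with $r-r'$ odd. Their other entries are zero. The block of $J$ between layers $\alpha$ and $\beta$ is
\begin{equation}
J^{\alpha\beta}=\begin{cases}
(1-2\gamma)U&\alpha=\beta\;,\\
2\gamma W_{\alpha\beta}V&\{\alpha,\beta\}=\{v_a,v_a'\}\;,\\
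2\gamma W_{\alpha\beta}U&\text{otherwise}\;.
\end{cases}
\label{eq:J}
\end{equation}
We call the edges of the second kind \emph{probe edges}, and all others \emph{ordinary}.

Every edge changes the parity of $r$, so the graph is bipartite. Its degrees are at most $25D=O(\gamma^{-3})$. Since $\|J\|\le1-2\gamma+\gamma/2$ and $|J|_\infty\le1/(2n)$, the model lies in $\M(\gamma,A\gamma^3)$ with $A=16\ell w^{-58}$. For these models we always take $\epsilon=A\gamma^2$.

Any $C$ defines a state $x$ of the network, through
\begin{equation}
\frac1{g_\alpha}=1+\frac1{2\gamma D}\sum_{i\in\alpha}s_i\;,\qquad\prod_{a=1}^{10}g_{v_a}=\Lambda^{-10x_v}\;.
\label{eq:g}
\end{equation}
Note that $0<g_\alpha\le1$. Let $g$ be the diagonal matrix of these numbers, and
\begin{equation}
X=(g^{-1}-W)^{-1}=g\sum_{k\ge0}(Wg)^k\;,\quad\|X\|\le\frac43\;.
\label{eq:X}
\end{equation}
For every $C$ satisfying (\ref{eq:small}), Appendix~\ref{app:avg} gives
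\begin{equation}
2\gamma D\,\chi_{ij}=X_{\alpha\beta}+O(\gamma)\;,\quad i\in\alpha,\ j\in\beta,\ i\ne j\;.
\label{eq:avg}
\end{equation}
No symmetry of $C$ within the layers is assumed. From this we show in Appendix~\ref{app:gate} that every rough solution defines an equilibrium. Results~\ref{res:hard} and~\ref{res:many} are then derived in Appendices~\ref{app:hard} and~\ref{app:many}.

\subsection{Naive mean field and on-diagonal constraints}

The difficulty comes from the approximation, since the true correlations of these models are easy to estimate. Let $G=(I-J)^{-1}=\chi(0)$ be the NMF response.

\begin{result}\label{res:acc}
For $\gamma\le\gamma_0$ and any model (\ref{eq:J}), $G_{ij}=(1+O(\gamma))\langle\sigma_i\sigma_j\rangle$ on every edge. By contrast, every solution has an edge with $C_{ij}\le\langle\sigma_i\sigma_j\rangle/50$.
\end{result}

The proof is in Appendix~\ref{app:acc}.

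The method of~\cite{Correcting} adds the constraints $\chi_{ii}=1-m_i^2$, whose multipliers shift each $Q_{ii}$ freely. At $m=0$ these constraints can be met by changing one term of (\ref{eq:Q}). Let $\tilde Q$ have the same off-diagonal entries as $Q$, and
\begin{equation}
\tilde Q_{ii}=1+\sum_j\left[J_{ij}+\phi(C_{ij})\right]C_{ij}\;.
\label{eq:Qtilde}
\end{equation}
To leading order an edge is now weighted by its coupling, as in the Onsager reaction term.

\begin{result}\label{res:diag}
There is a constant $c_0>0$ with the following property. For any model in $\M(\gamma,\delta)$ with $\delta\le c_0\gamma^2$, the iteration $C^{t+1}_{ij}\leftarrow[\tilde Q(C^t)^{-1}]_{ij}$ on edges, started at $0$, converges geometrically. Its limit is a stable unmagnetized point meeting both the on-diagonal and the edge constraints, and $|C_{ij}-G_{ij}|=O(\delta^2/\gamma^3)$ on edges.
\end{result}

The proof is in Appendix~\ref{app:diag}. For small $\gamma$ this range contains all the hard models, and on them the limit has relative error $O(\gamma)$.

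\section{Discussion and Conclusion}

For zero-field models with couplings at most $\delta$, the equations of~\cite{RRT} are guaranteed to have a unique and easily computed solution until $\|J\|$ is within order $\delta^{1/3}$ of one. For small $\delta$ both guarantees fail at that scale, the second assuming that PPAD is hard. The standard Bethe equations have a unique solution in closed form for all $\|J\|<1$. Imposing consistency on the edges can therefore turn a trivial computation into one as hard as a general fixed point problem.

Ref.~\cite{JMLR} reports that edge constraints alone usually performed worse than schemes that include the on-diagonal ones. Results~\ref{res:hard} and~\ref{res:diag} give a rigorous separation in the same direction.

The constant $A$ is enormous, and we have not tried to reduce it. The construction uses couplings of very different sizes, together with the rule of~\cite{RRT} that every coupled pair is a constrained region. It does not cover uniform couplings, fixed lattices, or plaquettes of four or more spins. Whether larger regions move the threshold is open, as is the complexity of the doubly constrained equations beyond Result~\ref{res:diag}.

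\begin{thebibliography}{99}
\bibitem{Kappen} H. J. Kappen and F. B. Rodr\'iguez, Neural Comput. \textbf{10}, 1137 (1998).
\bibitem{RRT} J. Raymond and F. Ricci-Tersenghi, \emph{A mean field method with correlations determined by linear response}, arXiv:1211.6400.
\bibitem{SM} V. Sessak and R. Monasson, J. Phys. A \textbf{42}, 055001 (2009).
\bibitem{Yuille} A. L. Yuille, Neural Comput. \textbf{14}, 1691 (2002).
\bibitem{Shin} J. Shin, \emph{The complexity of approximating a Bethe equilibrium}, arXiv:1109.1724.
\bibitem{Koehler} F. Koehler, \emph{Fast convergence of belief propagation to global optima: beyond correlation decay}, arXiv:1905.09992.
\bibitem{Correcting} J. Raymond and F. Ricci-Tersenghi, \emph{Correcting beliefs in the mean-field and Bethe approximations using linear response}, arXiv:1302.1911.
\bibitem{Yasuda} M. Yasuda and K. Tanaka, Phys. Rev. E \textbf{87}, 012134 (2013).
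\bibitem{JMLR} J. Raymond and F. Ricci-Tersenghi, J. Mach. Learn. Res. \textbf{18}, 1 (2017), arXiv:1611.00683.
\bibitem{Dobrushin} R. L. Dobrushin, Theory Probab. Appl. \textbf{13}, 197 (1968).
\bibitem{Papadimitriou} C. H. Papadimitriou, J. Comput. Syst. Sci. \textbf{48}, 498 (1994).
\bibitem{Peng} C. H. Papadimitriou and B. Peng, \emph{Public goods games in directed networks}, Proc. ACM EC (2021).
\bibitem{Simon} H. A. Simon and A. Ando, Econometrica \textbf{29}, 111 (1961).
\bibitem{Pure} A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos, \emph{Pure-Circuit: strong inapproximability for PPAD}, Proc. FOCS (2022), arXiv:2209.15149.
\bibitem{EY} K. Etessami and M. Yannakakis, SIAM J. Comput. \textbf{39}, 2531 (2010).
\bibitem{Fisher} M. E. Fisher, Phys. Rev. \textbf{162}, 480 (1967).
\bibitem{GKS} R. B. Griffiths, J. Math. Phys. \textbf{8}, 478 (1967); D. G. Kelly and S. Sherman, J. Math. Phys. \textbf{9}, 466 (1968).
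\bibitem{Newman} C. M. Newman, Z. Wahrsch. Verw. Gebiete \textbf{33}, 75 (1975).
\end{thebibliography}

\appendix

\section{Absence of magnetized solutions}
\label{app:m}

At fixed $m$ we have $\mathcal I_{ij}=\int_0^{C_{ij}}K\,dc$, where
\begin{align}
K&=\frac14\log\frac{b_{++}b_{--}}{b_{+-}b_{-+}}=\frac14\log\frac{Z+2c}{Z-2c}\;,\\
Z&=(1-m_i^2)(1-m_j^2)+2m_im_jc+c^2\;,
\end{align}
and $b$ is the edge belief with correlation $c$. Let $\mathcal D=\sum_km_k\partial/\partial m_k$. Then
\begin{equation}
\mathcal DZ=-2m_i^2(1-m_j^2)-2m_j^2(1-m_i^2)+4m_im_jc\;.
\end{equation}
This is non-positive, because $c^2\le(1-m_i^2)(1-m_j^2)$. Since $c\,\partial K/\partial Z\le0$, we get $c\,\mathcal DK\ge0$, and so $\mathcal D\mathcal I_{ij}\ge0$. At a stationary point
\begin{equation}
0=\mathcal DF\ge\sum_im_i\atanh(m_i)-m^TJm\ge\gamma\sum_im_i^2\;,
\end{equation}
which forces $m=0$.

\section{Derivation of the response bounds: (\ref{eq:apriori})}
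\label{app:bounds}

The series $\phi(c)=\sum_{k\ge1}\frac{2k}{2k+1}c^{2k+1}$ gives $|\phi(c)|\le|c|p(c)$. Hence
\begin{equation}
Q_{ii}-\sum_{j(\ne i)}|Q_{ij}|\ge\gamma\;,
\end{equation}
and $Q$ is positive definite. Looking at a largest component of a vector $z$ shows that $|Qz|_\infty\ge\gamma|z|_\infty$. This is the bound $\|\chi\|\le1/\gamma$.

The identity $Q\chi=I$ reads
\begin{equation}
(1+s_j)\chi_{ji}=I_{ji}+\sum_lJ_{jl}\chi_{li}+\sum_l\phi(C_{jl})\chi_{li}\;.
\label{eq:row}
\end{equation}
The first sum is at most $\delta\|\chi\|\le\epsilon$ in absolute value. The largest entry $\nu=|\chi|_\infty$ of a positive definite matrix lies on its diagonal. At that entry, (\ref{eq:row}) gives $(1+s_j)\nu\le1+\epsilon+s_j\nu$, so $\nu\le1+\epsilon$.

Let $\mu=|\chi_{ij}|$ be the largest absolute off-diagonal entry, and put $c=|C_{ij}|$. We have $1+s_i\ge1/(1-c^2)$ and $\mu\le1+\epsilon$. The diagonal case of (\ref{eq:row}) therefore gives
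\begin{equation}
\chi_{ii}\le\mu+\frac{1+\epsilon-\mu}{1+s_i}\le(1+\epsilon)(1-c^2)+\mu c^2\;.
\end{equation}
In the off-diagonal case we separate the term $l=i$:
\begin{equation}
(1+s_j)\mu\le\epsilon+c\,p(c)\chi_{ii}+[s_j-p(c)]\mu\;.
\end{equation}
This says $\mu\le\epsilon(1-c^2)+c^3\chi_{ii}$. Combining the two bounds,
\begin{equation}
\mu\le\frac{1-c^2}{1-c^5}\left[\epsilon(1+c^3)+c^3\right]\le2\epsilon+\frac25c\;.
\end{equation}
The last step uses
\begin{equation}
\frac{c^2(1-c^2)}{1-c^5}=\frac{c^2+c^3}{1+c+c^2+c^3+c^4}\le\frac25\;,
\end{equation}
which follows from $1+c+c^4\ge3c^2\ge\frac32(c^2+c^3)$.

\section{Derivation of Result~\ref{res:easy}}
\label{app:easy}

Let $M,M',Y$ be symmetric matrices. Suppose that $M$ and $M'$ have norm at most $\kappa$, and off-diagonal entries at most $\mu$ in absolute value. Then
\begin{equation}
|[MYM']_{ij}|\le2\mu\kappa\|Y\|+\kappa^2|Y_{ij}|\;.
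\label{eq:triple}
\end{equation}
To see this, split $\sum_{k,l}M_{ik}Y_{kl}M'_{lj}$ into the terms with $l\ne j$, those with $l=j$ and $k\ne i$, and the one remaining term.

The set
\begin{equation}
\mathcal K=\{C:|C|_\infty\le4\epsilon\;,\ \|C\|\le1/\gamma\}
\end{equation}
is compact and convex, and $4\epsilon\le1/15$. By (\ref{eq:apriori}) it is invariant under (\ref{eq:iter}). Every orbit stays in $(-1,1)^E$ and eventually enters $\mathcal K$, since $\limsup|C^t|_\infty\le10\epsilon/3$.

Differentiate at a point of $\mathcal K$ in a direction with $|\dot C|_\infty\le1$. We have $p'(c)=2c/(1-c^2)^2$ and $\phi'(c)=cp'(c)$. For $|c|\le1/15$ this gives $|p'|+|\phi'|\le3|c|$ and $|\phi'|\le|c|$. Thus $\|\dot Q\|\le3/\gamma$, and $|\dot Q_{ij}|\le4\epsilon$ for $i\ne j$. Apply (\ref{eq:triple}) to $\dot\chi=-\chi\dot Q\chi$ with $\mu=4\epsilon$ and $\kappa=1/\gamma$:
\begin{equation}
|\dot\chi_{ij}|\le\frac{28\epsilon}{\gamma^2}=\frac{28\delta}{\gamma^3}<\frac12\;.
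\end{equation}
The iteration is therefore a contraction of $\mathcal K$, and the result follows.

\section{Derivation of the layer response: (\ref{eq:avg})}
\label{app:avg}

The numbers $w$, $\ell$ and $A$ are absolute constants, and $D$ is of exact order $\gamma^{-3}$. Error terms for vectors refer to $|\cdot|_\infty$. By (\ref{eq:small}) and the degree bound,
\begin{equation}
s_i=O(\gamma)\;,\qquad\sum_j|\phi(C_{ij})|=O(\gamma^3)\;.
\label{eq:orders}
\end{equation}
We average over layers, as in the aggregation of nearly decomposable systems~\cite{Simon}.

Let $L$ be block diagonal with blocks $I-U$, and let $\Pi$ replace a vector by its average on each layer. Then $\Pi L=0$. Moreover, for every vector $z$,
\begin{equation}
|z-\Pi z|_\infty=O(|Lz|_\infty)\;.
\label{eq:poincare}
\end{equation}
It suffices to check this on one layer. The vector $z'=Uz=z-Lz$ has the same average as $z$, and $|Lz'|_\infty\le|Lz|_\infty$. It depends only on the position $r$. On such vectors $L$ is the Laplacian of a ring of fixed length $2\ell$, whose kernel consists of the constants. So (\ref{eq:poincare}) holds for $z'$, and hence for $z$.

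Put $B=Q-L$. By (\ref{eq:J}) and (\ref{eq:orders}), $\|B\|=O(\gamma)$. Identify a vector $\bar z$ that is constant on layers with a vector indexed by layers. Since $U$ and $V$ are stochastic, the definition (\ref{eq:g}) gives
\begin{equation}
\Pi B\bar z=2\gamma(g^{-1}-W)\bar z+O(\gamma^3|\bar z|_\infty)\;.
\label{eq:PiB}
\end{equation}

Fix $j\in\beta$, with unit vector $e_j$. Define $z=\chi e_j-e_j/Q_{jj}$ and $f=Qz$. Then $f_j=0$, and for $i\ne j$ we have $z_i=\chi_{ij}$ and $f_i=-Q_{ij}/Q_{jj}$. Therefore
\begin{equation}
f=O(\gamma^3)\;,\qquad\Pi f=e_\beta/D+O(\gamma^4)\;.
\end{equation}
By (\ref{eq:apriori}), $z=\chi f=O(\gamma^2)$. It follows that $Lz=f-Bz=O(\gamma^3)$, and (\ref{eq:poincare}) gives $z=\Pi z+O(\gamma^3)$. Using (\ref{eq:PiB}),
\begin{equation}
\Pi f=\Pi Bz=2\gamma(g^{-1}-W)\Pi z+O(\gamma^4)\;.
\end{equation}
Multiplying by $DX$ yields $2\gamma D\,\Pi z=Xe_\beta+O(\gamma)$. Replacing $\Pi z$ by $z$ costs a further $O(\gamma)$, which proves (\ref{eq:avg}).

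\section{Derivation of the equilibrium conditions: (\ref{eq:equil})}
\label{app:gate}

\subsection{The response on probe edges}

The series (\ref{eq:X}) writes $X(v_a',v_a)$ as a sum over walks from $v'_a$ to $v_a$. By (\ref{eq:W}), a step along a chain $u_1,\dots,u_{10}$ has order $w$, a step between different units has order $w^{10}$, and a probe step has order $w^{30}$. Since $\|W\|=O(w)$, walks of $30$ or more steps contribute $O(w^{30})$ in total. The number of shorter walks is bounded.

Consider a walk whose power of $w$ is below $30$. It has no probe step, and at most two steps between units. Its first step must go to $u_{10}$ for some $u\to v$. Its second step between units must go from $u$ to an unprimed layer of $v$, since a primed layer has no chain steps. There is no arc $v\to u$, so this step starts at $u_1$. The only such walks are therefore $v'_a,u_{10},u_9,\dots,u_1,v_a$, of order $w^{29}$. We obtain
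\begin{equation}
w^{-29}X(v'_a,v_a)=R+O(w)\;,
\end{equation}
where
\begin{equation}
R=g_{v_a}g_{v'_a}T_v\;,\qquad T_v=\sum_{u\to v}\Lambda^{10(\theta_v-x_u)}\;.
\end{equation}
The error is uniform over networks and over all $g_\alpha\in(0,1]$, and does not involve $\gamma$ or $\ell$. We fix $w$ so that it is at most $1/8$. This fixes $\ell$ and $A$. The constant $\gamma_0$ is chosen afterwards.

Write $\hat C=2\gamma Dw^{-29}C$ and $\hat\chi=2\gamma Dw^{-29}\chi$. Suppose that $C$ satisfies (\ref{eq:small}). For small $\gamma$, (\ref{eq:avg}) gives $|\hat\chi_{ij}|\le2w^{-29}$ on all edges. On the probe edges between $v_a$ and $v'_a$ it gives
\begin{equation}
|\hat\chi_{ij}-R|\le1/4\;.
\label{eq:probe}
\end{equation}

\subsection{The reaction term}

By (\ref{eq:rho}) and (\ref{eq:g}),
\begin{equation}
\frac1{g_\alpha}=1+\frac2{\rho D^2}\sum_{i\in\alpha}\sum_j\frac{\hat C_{ij}^2}{1-C_{ij}^2}\;.
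\end{equation}
For small $\gamma$, (\ref{eq:small}) implies $C_{ij}^2\le1/2$. Let $\alpha$ be $v_a$ or $v_a'$, and let $q$ be the root mean square of $\hat C$ over the $D^2/2$ probe edges joining these two layers. Those edges contribute between $q^2/2$ and $2q^2$.

There are at most $25D^2/\ell$ terms from ordinary edges. If $|C_{ij}|\le2|\chi_{ij}|$ on those edges, they contribute at most $(100/\ell)(4w^{-29})^2=1$. Under this condition,
\begin{equation}
\frac{q^2}2\le\frac1{g_\alpha}\le2+2q^2\;,\qquad\alpha\in\{v_a,v'_a\}\;.
\label{eq:react}
\end{equation}

\subsection{Rough solutions give equilibria}

A rough solution satisfies (\ref{eq:small}), and hence (\ref{eq:probe}) and (\ref{eq:react}). For every $v$ and $a$ it follows that
\begin{equation}
\tfrac12(R-\tfrac14)\le q\le2(R+\tfrac14)\;.
\label{eq:qR}
\end{equation}

If $y_v\ge\theta_v$, then $R\le T_v\le2$ and $q\le9/2$. By (\ref{eq:react}), $1/g_{v_a}<\Lambda$ for every $a$. Thus $x_v\le1$.

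If $y_v\le\theta_v-1$, then $T_v\ge\Lambda^{10}$. Suppose that $1/g_{v_a}<\Lambda^3$ for some $a$. By (\ref{eq:react}), $q^2<2\Lambda^3$ and $1/g_{v'_a}\le\Lambda^4$. But then $R\ge\Lambda^3$, which contradicts (\ref{eq:qR}). So $1/g_{v_a}\ge\Lambda^3$ for every $a$, and $x_v\ge3$.

\section{Derivation of Result~\ref{res:hard}}
\label{app:hard}

\subsection{Hardness}

An instance of \textsc{Pure-Circuit}~\cite{Pure} is a set of nodes, each the output of exactly one gate. The nodes of a gate are distinct. One must assign values in $\{0,1,\bot\}$ subject to the following rules.
\begin{itemize}
\item NOT and NAND gates have one and two inputs respectively. The output is $0$ if all inputs are $1$, and is $1$ if some input is $0$.
\item A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}
By Corollary 2.3 of~\cite{Pure} this problem is PPAD-complete, even if each node feeds at most two output nodes.

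Replace each output node of a NOT or NAND gate by a directed path of three units. Replace each output node of a PURIFY gate by a path of two units. Draw arcs to the first unit of each path from the last units of the inputs of its gate. All thresholds are $2$, except that the first unit of the second output of each PURIFY gate has threshold $3$. This is a network in the sense of Section~\ref{sec:model}.

Given an equilibrium, read each node from its last unit. Its value is $0$ if $x\le1$, is $1$ if $x\ge3$, and is $\bot$ otherwise. With this reading every unit obeys the NOT or NAND rule, for either threshold. So the NOT and NAND gates are satisfied, and PURIFY gates copy inputs in $\{0,1\}$. For an arbitrary input to a PURIFY gate, $x\ge2$ makes the first output $1$, and $x\le2$ makes the second output $0$. All gates are thus satisfied.

For fixed rational $\gamma$, the model (\ref{eq:J}) is rational and its size is linear in that of the circuit. A rough solution gives an equilibrium by Appendix~\ref{app:gate}. The node values are found by comparing the rational products in (\ref{eq:g}) with $\Lambda^{-10}$ and $\Lambda^{-30}$. This is a polynomial time reduction.

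\subsection{Membership}

We use the following standard fact (Proposition 2.2 of~\cite{EY}). Consider a family of self-maps $\Psi$ of rational cubes, computable in polynomial time, whose Lipschitz constants have polynomially many bits. Then finding $C$ with $|\Psi(C)-C|_\infty\le\eta$, for $\eta$ given in binary, is in PPAD.

Take $\gamma_0$ small enough that $4\epsilon\le1/2$. The map (\ref{eq:iter}) preserves $[0,4\epsilon]^E$, and has Lipschitz constant $O(N/\gamma^2)$ there. Truncating the series of $\phi$ after polynomially many terms makes the map rational, and changes it by an exponentially small amount. The cube remains invariant, since Appendix~\ref{app:bounds} uses only $|\phi(c)|\le|c|p(c)$ and the truncation is non-negative for $c\ge0$.

On this cube the Neumann series gives
\begin{equation}
\chi_{ij}\ge\frac{J_{ij}}{Q_{ii}Q_{jj}}\ge\frac{J_{ij}}{N^2}\;.
\end{equation}
A total additive error of at most $\min_{ij\in E}J_{ij}/(2N^2)$ therefore yields a rough solution.

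\section{Derivation of Result~\ref{res:many}}
\label{app:many}

Call $\xi$ a \emph{Boolean state} of a network if $\xi_v\in\{0,1\}$ and $\xi_v=1-\min_{u\to v}\xi_u$ for all $v$. We show that each Boolean state is realized by an exact solution.

Restrict the cube $[0,4\epsilon]^E$ by imposing, on the probe edges of each unit $v$,
\begin{equation}
\hat C_{ij}\le3\ \text{ if }\xi_v=0\;,\qquad\hat C_{ij}\ge2000\ \text{ if }\xi_v=1\;.
\label{eq:box}
\end{equation}
The resulting box is non-empty, because $4\epsilon$ rescales to $8\rho\ell w^{-29}>2000$. Compose (\ref{eq:iter}) with coordinatewise projection onto the box, and let $C$ be a Brouwer fixed point. Since the cube is invariant, the projection can only act through (\ref{eq:box}). Hence $C_{ij}=\chi_{ij}$ on ordinary edges, and both (\ref{eq:probe}) and (\ref{eq:react}) hold. By (\ref{eq:react}) and (\ref{eq:box}), $x_v\le1$ when $\xi_v=0$, and $x_v\ge3$ when $\xi_v=1$.

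If $\xi_v=0$, all inputs of $v$ have $x_u\ge3$. Then $T_v\le2$, and $\hat\chi_{ij}\le9/4$ on the probe edges of $v$. The projection does not act there.

If $\xi_v=1$, some input has $x_u\le1$, so $T_v\ge\Lambda^{10}$. Suppose that $\hat\chi_{ij}<2000$ on one probe edge between $v_a$ and $v'_a$. By (\ref{eq:probe}), $R<2001$ and $\hat\chi<2001$ on all such edges, so $q\le2001$. Now (\ref{eq:react}) gives $g_{v_a},g_{v'_a}\ge\Lambda^{-4}$. Thus $R\ge\Lambda^2=10^4$, a contradiction. The projection does not act here either, and $C$ solves (\ref{eq:fix}).

Take $k$ directed 4-cycles, with all thresholds equal to $2$. Join each consecutive pair of cycles by a new unit of threshold $2$ fed by one unit of each, using no unit twice. Each cycle has two alternating states, so the network has $2^k$ Boolean states. Their boxes are disjoint. The model is connected, and $N\le100Dk\le k/\gamma^3$ by (\ref{eq:rho}). Distinct solutions have distinct $\lambda_{ij}=J_{ij}-\atanh(C_{ij})$.

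\section{Derivation of Result~\ref{res:acc}}
\label{app:acc}

Let $\Gamma_{ij}=\langle\sigma_i\sigma_j\rangle$. We use three classical facts about zero-field ferromagnets. The walk bound~\cite{Fisher} gives $\Gamma_{ij}\le G_{ij}$ when $\|J\|<1$. Products of spins have non-negative expectation~\cite{GKS}. Finally~\cite{Newman}, for indices that need not be distinct,
\begin{equation}
\Big\langle\sigma_j\prod_{a=1}^{2k+1}\sigma_{l_a}\Big\rangle\le\sum_a\langle\sigma_j\sigma_{l_a}\rangle\Big\langle\prod_{b(\ne a)}\sigma_{l_b}\Big\rangle\;.
\end{equation}

Put $h_i=\sum_lJ_{il}\sigma_l$, so that $|h_i|\le1$. The first fact gives $\langle\sigma_jh_i\rangle\le[JG]_{ij}\le\epsilon$ for all $i,j$, and hence $\langle h_i^2\rangle\le\epsilon$. The other two give
\begin{equation}
0\le\langle\sigma_jh_i^{2k+1}\rangle\le(2k+1)\,\epsilon\,\langle h_i^{2k}\rangle\;.
\end{equation}
For $j\ne i$, summing over $\sigma_i$ gives $\Gamma_{ij}=\langle\sigma_j\tanh h_i\rangle$. The Taylor coefficients of $\tanh$ and $\tan$ agree up to sign, and $\tan'-1=\tan^2$. Therefore
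\begin{equation}
|\Gamma_{ij}-[J\Gamma]_{ij}|\le\epsilon\langle\tan^2h_i\rangle\le3\epsilon^2\;.
\end{equation}
So $(I-J)\Gamma=I-Y$, with $|Y_{ii}|\le\epsilon$ and $|Y_{ij}|\le3\epsilon^2$ for $i\ne j$. Since $G-\Gamma=GY$, and $G_{ij}=[JG]_{ij}\le\epsilon$ for $i\ne j$,
\begin{equation}
|G_{ij}-\Gamma_{ij}|\le4\epsilon^2/\gamma\;,\qquad i\ne j\;.
\label{eq:nmf}
\end{equation}

For the models (\ref{eq:J}) the right side is $O(\gamma^3)$. Applying (\ref{eq:avg}) at $C=0$ gives
\begin{equation}
2\gamma D\,G_{ij}\ge[I+W]_{\alpha\beta}-O(\gamma)\;.
\label{eq:Glow}
\end{equation}
On every edge $[I+W]_{\alpha\beta}\ge w^{30}$, so $G_{ij}$ is at least a constant times $\gamma^2$. This proves the first claim.

By (\ref{eq:equil}), an equilibrium cannot have $x_v\le1$ for all $v$. Every solution therefore has a layer $\alpha$ with $g_\alpha<1/100$. By (\ref{eq:X}), $X_{\alpha\alpha}\le\frac43g_\alpha<1/75$. On an edge inside this layer, (\ref{eq:avg}) gives $2\gamma DC_{ij}\le1/75+O(\gamma)$. By (\ref{eq:nmf}) and (\ref{eq:Glow}), $2\gamma D\Gamma_{ij}\ge1-O(\gamma)$. The second claim follows for small $\gamma_0$.

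\section{On-diagonal constraints: derivation of Result~\ref{res:diag}}
\label{app:diag}

Put $\eta=\delta/\gamma^2\le c_0$, so that $\epsilon=\eta\gamma$. Consider the convex set
\begin{equation}
\tilde{\mathcal K}=\{C:|C|_\infty\le8\epsilon\;,\ \|C\|\le2/\gamma\}\;.
\end{equation}
On this set $\sum_jC_{ij}^2\le16\eta$. For small $c_0$ it follows that
\begin{equation}
\|\tilde Q-(I-J)\|=O(\epsilon)\;,\qquad|\phi(C_{ij})|=O(\epsilon^3)\;.
\label{eq:pert}
\end{equation}
Note that $\epsilon^3=\eta^2\gamma\delta$. So for small $c_0$ we have $\tilde Q_{ii}\ge1/2$ and $|\tilde Q_{ij}|\le2\delta$ for $i\ne j$, and $\tilde Q$ is diagonally dominant with margin $\gamma/2$. It is thus positive definite, and $\tilde\chi=\tilde Q^{-1}$ has norm at most $2/\gamma$. The off-diagonal entries of $\tilde Q\tilde\chi=I$ give
\begin{equation}
|\tilde\chi_{ij}|\le2\delta\|\tilde\chi\|/\tilde Q_{ii}\le8\epsilon\;.
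\end{equation}
Hence $\tilde{\mathcal K}$ is invariant.

In a direction with $|\dot C|_\infty\le1$, the derivative of $\tilde Q$ has norm at most $1+O(\eta)$, and off-diagonal entries $O(\epsilon^2)$. By (\ref{eq:triple}), the derivative of $\tilde\chi_{ij}$ is $O(\eta)$ for $i\ne j$. For small $c_0$ the iteration is a contraction of $\tilde{\mathcal K}$.

At its fixed point $C_{ij}=\tilde\chi_{ij}$ on edges. By (\ref{eq:Qtilde}), the diagonal entries of $\tilde Q\tilde\chi=I$ then read $\tilde Q_{ii}\tilde\chi_{ii}=\tilde Q_{ii}$. So $\tilde\chi_{ii}=1$, as required.

Finally, apply (\ref{eq:triple}) and (\ref{eq:pert}) to
\begin{equation}
\tilde\chi-G=-\tilde\chi\,[\tilde Q-(I-J)]\,G\;.
\end{equation}
The off-diagonal entries are $O(\epsilon^2/\gamma+\epsilon^3/\gamma^2)=O(\delta^2/\gamma^3)$.

\end{document}
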